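# A Note on Value Functions of MPCCs under Linear Independence: An Elementary Proof of the Sensitivity Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a parametric mathematical program with complementarity constraints (MPCC) with $C^2$ data, and a B-stationary point satisfying linear independence and a strong second order sufficient condition. Hu and Ralph proved that the point is an isolated solution, and that the localized value function is piecewise smooth near the reference parameter and strictly differentiable at it. We give an elementary proof that uses no stability theory of nonlinear programs. With the active constraints as coordinates, the feasible set is locally independent of the parameter, and each branch reduces to minimizing a strictly convex function over a box. The same coordinates give Hu and Ralph's formulas for the global value function. The first order formula needs inf-compactness and linear independence at every solution; the second order formula also needs the second order condition there.

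## 1 Introduction

This note concerns the dependence on $p\in\mathbb R^l$ of the optimal value of the MPCC

$$
\begin{array}{ll}
\underset{z\in\mathbb R^n}{\text{Minimize}} & f(z,p)\\
\text{subject to} & g(z,p)\le 0,\quad h(z,p)=0\\
& G(z,p)\ge 0,\quad H(z,p)\ge 0,\quad G(z,p)^TH(z,p)=0,
\end{array}
\qquad (P(p))
$$

where $G$ and $H$ have $m$ components. The data are $C^1$ throughout, and $C^2$ wherever second derivatives occur. Put $c=(-g,-h,G,H)$ and $y=(\lambda,\mu,\xi,\eta)$. The MPCC Lagrangian is then

$$
\mathbb L(z,p;y)=f(z,p)-y^Tc(z,p).
$$

The main theorem of Hu and Ralph [5, Theorem 6] treats a B-stationary point $\bar z$ of $(P(\bar p))$, with multiplier $\bar y$, at which a linear independence condition (MPCC-LICQ) and a strong second order sufficient condition (MPCC-SSOSC) hold. It states that $\bar z$ is an isolated solution, and that the value function $\mathbb W$ of the problem restricted to a small neighborhood of $\bar z$ is piecewise smooth near $\bar p$ and strictly differentiable at $\bar p$, with

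$$
\nabla\mathbb W(\bar p)=\nabla_p\mathbb L(\bar z,\bar p;\bar y).
$$

Their proof splits the feasible set into branches, each the feasible set of a nonlinear program (NLP), and quotes NLP stability theory [6, 9, 13] for each branch. Most of the work lies in that theory, which must solve a perturbed Karush–Kuhn–Tucker (KKT) system without strict complementarity. Kojima does this by degree theory, and Robinson by strongly regular generalized equations. The global results in [5] draw on two further theories, those of Gauvin and Dubeau [3] and of Shapiro [15].

Our point is that no perturbed KKT system has to be solved. Under MPCC-LICQ the active constraints can serve as coordinates, which moves the parameter out of the constraints and into the objective. On each branch, a coordinate with a positive multiplier vanishes at every nearby local minimizer, because the objective increases in that coordinate. In the remaining coordinates, MPCC-SSOSC makes the objective strictly convex. These two observations replace the stability theory. Section 2 gives the proof, which assumes only multivariable calculus. Sections 3 and 4 are not needed for it; they obtain the global results of [5], under the same hypotheses as there, from the same coordinates.

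The ingredients are classical. The coordinates are the standard diffeomorphism of Jongen, Jonker and Twilt [7], applied to MPCCs by Jongen, Rückmann and Shikhman [8]. It is known that multipliers become partial derivatives in such coordinates, and that second order conditions are preserved; see, for example, [10, 11]. The envelope lemma for a fixed feasible set is Danskin's [2], and we include its proof. Our contribution is to combine these with the convexity argument above into a short and complete proof of the results of [5].

Scheel and Scholtes [14] extended the Kojima–Robinson theory to MPCCs, and the recent study of solution maps in [12] also builds on NLP stability for the branches. Guo, Lin, Ye and Zhang [4] prove directional differentiability of the value function under constant rank and no-abnormal-multiplier conditions. Bai and Ye [1] treat general set constraints through directional Robinson stability. Those two papers work under weaker hypotheses, which our argument does not cover.

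## 2 Strict differentiability of the localized value function

Let $\mathcal F(p)$ be the feasible set of $(P(p))$. For $J\subset\{1,\dots,m\}$, let $E_J$ index the following components of $c$: those of $-h$, the $G_i$ with $i\in J$, and the $H_i$ with $i\notin J$. Then $\mathcal F(p)$ is the union of the *branches*

$$
\mathcal F_J(p)=\{z:\ c(z,p)\ge0,\ \ c_i(z,p)=0\text{ for } i\in E_J\}.
$$

For $\bar z\in\mathcal F(\bar p)$, the active indices and the branches through $\bar z$ are

$$
A=\{i: c_i(\bar z,\bar p)=0\},\qquad \mathcal J=\mathcal J(\bar z)=\{J:E_J\subset A\}.
$$

The next two definitions restate those of [5] in this notation.

**Definition 1** *MPCC-LICQ holds at $\bar z$ if the vectors $\nabla_zc_i(\bar z,\bar p)$, $i\in A$, are linearly independent. A multiplier at $\bar z$ is a vector $\bar y$ that vanishes outside $A$ and satisfies $\nabla_z\mathbb L(\bar z,\bar p;\bar y)=0$. The point $\bar z$ is B-stationary if, for each $J\in\mathcal J$, it has a multiplier that is nonnegative outside $E_J$.*

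Under MPCC-LICQ there is at most one multiplier. A local minimizer satisfying MPCC-LICQ has one by Lagrange's rule, since it also minimizes $f(\cdot,\bar p)$ locally subject to $c_i(\cdot,\bar p)=0$, $i\in A$.

**Definition 2** *Let $\bar z$ be B-stationary with unique multiplier $\bar y$, and put $I_+=\{i:\bar y_i>0\}$. MPCC-SSOSC holds at $\bar z$ if, for each $J\in\mathcal J$, the matrix $\nabla^2_{zz}\mathbb L(\bar z,\bar p;\bar y)$ is positive definite on the subspace*

$$
\{d:\ \nabla_zc_i(\bar z,\bar p)^Td=0\text{ for } i\in E_J\cup I_+\}. \tag{1}
$$

We now introduce the coordinates. Assume MPCC-LICQ at $\bar z$, and number the components of $c$ so that $A=\{1,\dots,a\}$. Choose a matrix $R$ with $n-a$ rows such that

$$
\Phi(z,p)=\big(c_1(z,p),\dots,c_a(z,p),\,R(z-\bar z)\big)
$$

has a nonsingular $z$-Jacobian at $(\bar z,\bar p)$. By the inverse function theorem, $(z,p)\mapsto(\Phi(z,p),p)$ is a diffeomorphism from an open neighborhood $\Omega$ of $(\bar z,\bar p)$ onto a neighborhood of $(0,\bar p)$. Its inverse $(x,p)\mapsto(Z(x,p),p)$ is as smooth as the data. Taking $\Omega$ small, we have

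$$
c_i(Z(x,p),p)=x_i\quad(i\in A),\qquad c_i(Z(x,p),p)>0\quad(i\notin A). \tag{2}
$$

Put $F(x,p)=f(Z(x,p),p)$. Given a cube $B=[-r,r]^n$, define

$$
X_J=\{x\in B:\ x_i\ge0\text{ for } i\in A,\ \ x_i=0\text{ for } i\in E_J\},\qquad X=\bigcup_{J\in\mathcal J}X_J .
$$

These sets are compact and do not depend on $p$.

**Lemma 3** *a) For every sufficiently small cube $B$ there are an open set $U\ni\bar z$ and an open ball $O$ about $\bar p$ such that*

$$
\mathcal F(p)\cap U\ \subset\ Z(X,p)\ \subset\ \mathcal F(p)\qquad(p\in O). \tag{3}
$$

*The same inclusions hold with $\mathcal F_J$ and $X_J$ for $J\in\mathcal J$, and no other branch meets $U$.*

*b) If $y$ is a multiplier of $(P(p))$ at a feasible point $z=Z(x,p)$, then at that point*

$$
\nabla_xF=(y_1,\dots,y_a,0,\dots,0),\qquad \nabla_pF=\nabla_p\mathbb L,\qquad \nabla^2_{xx}F=Z_x^T\,\nabla^2_{zz}\mathbb L\,Z_x, \tag{4}
$$

*where $Z_x$ is the $x$-Jacobian of $Z$.*

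**Proof** a) Take $B\times O$ inside the domain of $Z$. By (2), for $x\in B$ we have $Z(x,p)\in\mathcal F_J(p)$ exactly when $J\in\mathcal J$ and $x\in X_J$. After shrinking $O$, choose $U$ with $U\times O\subset\Omega$ and $\Phi(U\times O)\subset B$. Then $U\subset Z(B,p)$, and the assertions follow.

b) By (2), $y$ vanishes outside $A$. With $y$ held fixed, we therefore have the identity

$$
F(x,p)=\mathbb L(Z(x,p),p;y)+\sum_{i\in A}y_ix_i
$$

in $(x,p)$. Differentiate it, and use $\nabla_z\mathbb L=0$ at the given point. ■

A function $v$ is *strictly differentiable* at $p$ if $v(p'')-v(p')=\nabla v(p)^T(p''-p')+o(|p''-p'|)$ as $p',p''\to p$. It is *piecewise smooth* if it is a continuous selection of finitely many $C^1$ functions. The following form of Danskin's lemma is proved in the Appendix.

**Lemma 4** *Let $X$ be a nonempty compact metric space and $O$ an open ball, and let $F$ and $\nabla_pF$ be continuous on $X\times O$. Put $v(p)=\min_{x\in X}F(x,p)$, and let $\Sigma(p)$ be the set of minimizers. For $p\in O$:*

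*a) $v$ is Lipschitz near $p$. If $p^k\to p$ and $x^k\in\Sigma(p^k)$, then all cluster points of $(x^k)$ lie in $\Sigma(p)$.*

*b) $v'(p;q)=\min_{x\in\Sigma(p)}\nabla_pF(x,p)^Tq$ for every direction $q$.*

*c) If $\Sigma(p)=\{x\}$, then $v$ is strictly differentiable at $p$ with gradient $\nabla_pF(x,p)$. If $\Sigma$ is single-valued on $O$, then $v$ is $C^1$ on $O$.*

For a sufficiently small neighborhood $\mathcal N$ of $\bar z$, let $\mathbb W(p)=\inf\{f(z,p):z\in\mathcal F(p)\cap\mathcal N\}$. We can now prove the main theorem.

**Theorem 5** ([5, Theorem 6]) *Let the data be $C^2$, and let $\bar z$ be a B-stationary point of $(P(\bar p))$ satisfying MPCC-LICQ and MPCC-SSOSC, with multiplier $\bar y$. Then*

1) *$\bar z$ is an isolated solution: it is a strict local minimizer of $(P(\bar p))$, and some neighborhood of it contains no other local minimizer;*

2) *$\mathbb W$ is piecewise smooth and Lipschitz near $\bar p$;*

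3) *$\mathbb W$ is strictly differentiable at $\bar p$, and $\nabla\mathbb W(\bar p)=\nabla_p\mathbb L(\bar z,\bar p;\bar y)$.*

**Proof** *Step 1: each branch has one minimizer.* For $J\in\mathcal J$ let

$$
T_J=\{x\in\mathbb R^n:\ x_i=0\text{ for } i\in E_J\cup I_+\}.
$$

Differentiating (2) shows that the nonsingular matrix $Z_x(0,\bar p)$ maps $T_J$ onto the subspace (1). By (4), MPCC-SSOSC and continuity, we may take $B$ and $O$ so small that, on $B\times O$,

$$
\partial F/\partial x_i>0\ \text{ for } i\in I_+,\qquad \nabla^2_{xx}F\ \text{ is positive definite on each } T_J .
$$

Fix $J\in\mathcal J$ and $p\in O$. Every local minimizer of $F(\cdot,p)$ on $X_J$ lies in $T_J$: if $x_i>0$ for some $i\in I_+$, then decreasing $x_i$ keeps $x$ in $X_J$ and lowers $F$. On the box $X_J\cap T_J$, the function $F(\cdot,p)$ is strictly convex. Since $X_J$ is compact, it follows that $F(\cdot,p)$ has exactly one local minimizer $x_J(p)$ on $X_J$, and that this minimizer is global.

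By B-stationarity, $\bar y_i=0$ for $i\notin E_J\cup I_+$. So $\nabla_xF(0,\bar p)$ is orthogonal to $T_J$ by (4), and convexity gives $x_J(\bar p)=0$.

*Step 2: the three conclusions on $X$.* A local minimizer on $X$ is a local minimizer on some $X_J$. Hence $0$ is the only local minimizer of $F(\cdot,\bar p)$ on $X$, and so its unique global minimizer. With (3), this proves 1).

Put $v_J(p)=\min_{X_J}F(\cdot,p)$ and $v(p)=\min_XF(\cdot,p)$. Each $v_J$ is $C^1$ on $O$, by Step 1 and Lemma 4c). Thus $v=\min_{J\in\mathcal J}v_J$ is piecewise smooth and locally Lipschitz. Lemma 4c), applied to $X$, shows that $v$ is strictly differentiable at $\bar p$. Its gradient is $\nabla_pF(0,\bar p)$, which equals $\nabla_p\mathbb L(\bar z,\bar p;\bar y)$ by (4).

*Step 3: $\mathbb W=v$ near $\bar p$.* Let $\mathcal N\subset U$. The first inclusion in (3) gives $\mathbb W\ge v$. By Lemma 4a), the minimizers $x$ of $F(\cdot,p)$ on $X$ tend to $0$ as $p\to\bar p$. For $p$ near $\bar p$ the feasible points $Z(x,p)$ therefore lie in $\mathcal N$, so $\mathbb W\le v$. This proves 2) and 3). ■

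**Remark 6** The proof never refers to a multiplier of a perturbed problem. It also explains why first order sensitivity is not combinatorial: Lemma 4 makes no assumption on the shape of $X$, so it applies to all the branches at once.

## 3 Directional derivatives of the global value function

Let $\mathbb V(p)$ be the optimal value of $(P(p))$ and $\mathbb S(p)$ its set of global solutions. We use the same compactness hypothesis as [5, 15].

**Inf-Compactness Assumption** There are a number $\alpha>\mathbb V(\bar p)$ and a compact set $K$ such that $\{z\in\mathcal F(p):f(z,p)\le\alpha\}\subset K$ for all $p$ near $\bar p$.

**Theorem 7** ([5, Theorem 10]) *Let the data be $C^1$. Suppose that the Inf-Compactness Assumption holds and that MPCC-LICQ holds at every $z\in\mathbb S(\bar p)$, and let $y(z)$ be the multiplier at $z$. Then $\mathbb V$ is Lipschitz and directionally differentiable near $\bar p$, and*

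$$
\mathbb V'(\bar p;q)=\min_{z\in\mathbb S(\bar p)}\nabla_p\mathbb L(z,\bar p;y(z))^Tq\qquad\text{for all } q. \tag{5}
$$

*If $\mathbb S(\bar p)$ is a singleton, then $\mathbb V$ is strictly differentiable at $\bar p$.*

**Proof** The set $\mathbb S(\bar p)$ is nonempty and compact. Apply Lemma 3 at each of its points, and select finitely many of the resulting sets $U$ that cover it. Now let $U$ denote their union and $O$ the smallest of the corresponding balls. Let $X$ be the disjoint union of the corresponding compact sets, with $Z$ and $F$ defined separately on each piece. Then (3) still holds. So $v(p)=\min_XF(\cdot,p)$ satisfies $\mathbb V\le v$, with equality whenever $\mathbb S(p)$ meets $U$, and in particular at $\bar p$.

Since $v$ is continuous, $\mathbb V(p)<\alpha$ for $p$ near $\bar p$, and hence $\emptyset\ne\mathbb S(p)\subset K$. Suppose $p^k\to\bar p$ and $z^k\in\mathbb S(p^k)$. Every cluster point of $(z^k)$ is feasible at $\bar p$ and has objective value at most $\lim v(p^k)=\mathbb V(\bar p)$, so it lies in $\mathbb S(\bar p)\subset U$. Therefore $\mathbb S(p)\subset U$ and $\mathbb V(p)=v(p)$ for all $p$ near $\bar p$.

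Lemma 4 now gives Lipschitz continuity and directional differentiability near $\bar p$. Since $Z(\cdot,\bar p)$ maps $\Sigma(\bar p)$ onto $\mathbb S(\bar p)$, Lemma 4b) and (4) give (5). If $\mathbb S(\bar p)$ is a singleton, then $X$ has one piece and $\Sigma(\bar p)=\{0\}$, so Lemma 4c) applies. ■

The local counterpart needs no second order condition.

**Corollary 8** ([5, Corollary 11]) *Let the data be $C^1$, and let MPCC-LICQ hold at a strict local minimizer $\bar z$ of $(P(\bar p))$, with multiplier $\bar y$. Then $\mathbb W$ is Lipschitz near $\bar p$ and strictly differentiable at $\bar p$, with gradient $\nabla_p\mathbb L(\bar z,\bar p;\bar y)$.*

**Proof** For small $B$, the origin is the unique minimizer of $F(\cdot,\bar p)$ on $X$. Step 3 of the proof of Theorem 5 uses only this fact, so $\mathbb W=v$ near $\bar p$. Apply Lemma 4 and (4). ■

This includes the isolated local minimizers treated in [5]. Such a point is strict, since a nearby feasible point with the same objective value would also be a local minimizer.

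## 4 Second order directional derivatives

As in [5, 15], $\varphi''(\bar p;d,w)$ denotes the limit as $t\downarrow0$ of

$$
t^{-2}\big[\varphi(p(t))-\varphi(\bar p)-t\varphi'(\bar p;d)\big],
$$

provided it exists and is the same for all paths $p(t)=\bar p+td+t^2w+o(t^2)$. Let $V_J(p)$ be the infimum of $f(\cdot,p)$ on $\mathcal F_J(p)$.

**Theorem 9** ([5, Theorem 15]) *Let the data be $C^2$. Suppose that the Inf-Compactness Assumption holds and that MPCC-LICQ and MPCC-SSOSC hold at every point of $\mathbb S(\bar p)$. Given $d$, let $M$ be the set of points attaining the minimum in (5) for $q=d$. Then, for every $w$, the following derivatives exist and*

$$
\mathbb V''(\bar p;d,w)=\min_{z\in M}\ \min_{J\in\mathcal J(z)}V_J''(\bar p;d,w). \tag{6}
$$

**Proof** Fix $z\in\mathbb S(\bar p)$ and $J\in\mathcal J(z)$, and use the notation of the proof of Theorem 5 at $z$. Put

$$
b_z=\nabla_pF(0,\bar p),\qquad Q(u,s)=\tfrac12(u,s)^T\nabla^2F(0,\bar p)(u,s).
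$$

Let $\kappa_{z,J}(s)$ be the minimum of $Q(\cdot,s)$ over the cone $\{u\in T_J:u_i\ge0\text{ for } i\in A\}$. For $u\in T_J$ we have $Q(u,s)\ge\gamma|u|^2-\beta|s|^2$, with constants $\gamma,\beta>0$. Comparison with $u=0$ shows that the minimum is attained at a point of norm $O(|s|)$. Hence $\kappa_{z,J}$ is continuous, and it is positively homogeneous of degree two.

Since $\nabla_xF(0,\bar p)\perp T_J$, Taylor's theorem gives

$$
F(u,\bar p+s)=\mathbb V(\bar p)+b_z^Ts+Q(u,s)+o(|u|^2+|s|^2)\qquad(u\in T_J).
$$

We know that $x_J(\bar p+s)\to0$ as $s\to0$, so comparison with $u=0$ also gives $x_J(\bar p+s)=O(|s|)$. Substituting each of the two minimizers into the other problem yields $v_J(\bar p+s)=\mathbb V(\bar p)+b_z^Ts+\kappa_{z,J}(s)+o(|s|^2)$. Writing $v_{z,J}$ for $v_J$, we obtain

$$
v_{z,J}(p(t))=\mathbb V(\bar p)+t\,b_z^Td+t^2\big(b_z^Tw+\kappa_{z,J}(d)\big)+o(t^2). \tag{7}
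$$

The compact set $\mathbb S(\bar p)$ consists of isolated points by Theorem 5, so it is finite. The proof of Theorem 7 shows that $\mathbb V$ is the minimum of the finitely many functions $v_{z,J}$ near $\bar p$. By (7), only pairs with $z\in M$ can attain this minimum at $p(t)$ for small $t>0$. Thus

$$
\mathbb V''(\bar p;d,w)=\min_{z\in M}\ \min_{J\in\mathcal J(z)}\big(b_z^Tw+\kappa_{z,J}(d)\big). \tag{8}
$$

Finally, let $J$ be a branch through a point of $M$. The proof of Theorem 7, applied to $\mathcal F_J$, shows that near $\bar p$ the function $V_J$ is the minimum of the $v_{z,J}$ over the solutions $z\in\mathbb S(\bar p)$ on that branch. By (7), $V_J''(\bar p;d,w)$ is the smallest of the terms in (8) with this $J$. This gives (6). ■

## References

[1] Bai, K., Ye, J. J. (2023): Directional derivative of the value function for parametric set-constrained optimization problems, arXiv:2311.03604.

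[2] Danskin, J. M. (1966): The theory of max-min, with applications, SIAM J. Appl. Math. **14**, 641–664.

[3] Gauvin, J., Dubeau, F. (1982): Differential properties of the marginal function in mathematical programming, Math. Prog. Study **19**, 101–119.

[4] Guo, L., Lin, G.-H., Ye, J. J., Zhang, J. (2014): Sensitivity analysis of the value function for parametric mathematical programs with equilibrium constraints, SIAM J. Optim. **24**, 1206–1237.

[5] Hu, X., Ralph, D. (2002): A note on sensitivity of value functions of mathematical programs with complementarity constraints, Math. Program. **93**, 265–279. Results are numbered as in the revision of February 2002.

[6] Jittorntrum, K. (1984): Solution point differentiability without strict complementarity in nonlinear programming, Math. Prog. Study **21**, 127–138.

[7] Jongen, H. Th., Jonker, P., Twilt, F. (2000): Nonlinear Optimization in Finite Dimensions, Kluwer, Dordrecht.

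[8] Jongen, H. Th., Rückmann, J.-J., Shikhman, V. (2009): MPCC: critical point theory, SIAM J. Optim. **20**, 473–484.

[9] Kojima, M. (1980): Strongly stable stationary solutions in nonlinear programs. In: Robinson, S. M., ed., Analysis and Computation of Fixed Points, Academic Press, New York, 93–138.

[10] Lämmel, S., Shikhman, V. (2021): Cardinality-constrained optimization problems in general position and beyond, arXiv:2106.08083.

[11] Mascarenhas, W. F. (2018): A simple canonical form for nonlinear programming problems and its use, arXiv:1803.11304.

[12] Nurkanović, A., Pozharskiy, A., Diehl, M. (2026): Real-time algorithms for model predictive control of hybrid dynamical systems, arXiv:2604.18432.

[13] Robinson, S. M. (1980): Strongly regular generalized equations, Math. Oper. Res. **5**, 43–62.

[14] Scheel, H., Scholtes, S. (2000): Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, Math. Oper. Res. **25**, 1–22.

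[15] Shapiro, A. (1988): Perturbation theory of nonlinear programs when the set of optimal solutions is not a singleton, Appl. Math. Optim. **18**, 215–229.

## Appendix

**Proof of Lemma 4** For $x'\in\Sigma(p')$ and $x''\in\Sigma(p'')$,

$$
F(x'',p'')-F(x'',p')\ \le\ v(p'')-v(p')\ \le\ F(x',p'')-F(x',p').
$$

Put $s=p''-p'$. The gradient $\nabla_pF$ is bounded and uniformly continuous on the product of $X$ with a small closed ball about $p$. By the mean value theorem, $v$ is Lipschitz near $p$ and, as $p',p''\to p$,

$$
\nabla_pF(x'',p)^Ts-o(|s|)\ \le\ v(p'')-v(p')\ \le\ \nabla_pF(x',p)^Ts+o(|s|). \tag{9}
$$

Passing to the limit in $F(x^k,p^k)=v(p^k)$ completes a).

For b), take $p'=p$ and $p''=p+tq$ in (9), divide by $t$, and let $t\downarrow0$. The upper bound holds for every $x'\in\Sigma(p)$. In the lower bound, all cluster points of $x''$ lie in $\Sigma(p)$ by a).

For c), part a) and compactness give $x',x''\to x$, so (9) is strict differentiability. If $\Sigma=\{x(\cdot)\}$ throughout $O$, then $x(\cdot)$ is continuous by a), and hence so is $\nabla v=\nabla_pF(x(\cdot),\cdot)$. ■
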